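# Linear Convergence of Multi-snapshot Newtonized Orthogonal Matching Pursuit with Stationary Refinement and No Frequency Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how frequency refinement accelerates multi-snapshot Newtonized orthogonal matching pursuit (MNOMP). The known residual bound decays as $m^{-1/2}$ in the iteration number $m$ and needs an oversampling factor above $4\pi T$, where $T$ is the number of snapshots. We prove a stronger bound that holds for every oversampling factor above one and accounts for the refinement. When each refinement reaches an approximately stationary point, the residual energy approaches the error of the best $K$-sinusoid fit at the linear rate $1-c/K^2$. No frequency separation, noise model or preconditioning is needed, and the rate is independent of the numbers of sensors and snapshots. A polynomial form of the refinement attains this rate on every input. Finally, examples show that the order $K^2$ is optimal for one iteration and that stationarity cannot be dropped from the underlying inequality.

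**Keywords:** Orthogonal matching pursuit, line spectrum, Newton refinement, linear convergence, multiple measurement vectors

## I. Introduction

Fitting a few sinusoids to noisy samples is a basic task in radar, array processing and channel estimation. Newtonized orthogonal matching pursuit (NOMP) [2] detects one frequency at a time on a grid and then refines all detected frequencies over the continuum. Zhu, Han, Blum and Xu extended it to $T$ snapshots. With oversampling factor $\gamma>4\pi T$, they proved that the residual of the data $Y$ after $m$ iterations satisfies [1, Theorem 3]

$$
\|R_m\|\le (m+1)^{-1/2}\,(1-4\pi T/\gamma)^{-1/2}\,\|Y\|_{\mathcal A},\tag{1}
$$

where $\|\cdot\|_{\mathcal A}$ is the atomic norm.

This bound is unchanged if the refinement is switched off. Yet the experiments in [1], [2] show that refinement is what makes the algorithm fast. Explaining this is difficult because the refinement problem is nonconvex and the selected atoms can be almost linearly dependent.

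### A. Related work

Bound (1) and its single-snapshot predecessor [2] follow the general analysis of greedy approximation [3], [4]. The recent enhanced MNOMP [5] improves the detection test. Linear rates for greedy methods are known under restricted strong convexity [6], but that condition degenerates for nearby sinusoids.

The closest result is due to Han, Huang, Wang and Zhang [7]. Their preconditioned Sliding-OMP recovers $K$ noiseless sinusoids from $N$ samples in $K$ iterations, provided that the frequencies are separated by a sufficiently large multiple of $1/N$. Sliding Frank–Wolfe [8] solves a penalized problem and terminates finitely under a nondegeneracy condition. Reconstruction without a frequency gap is possible by different algorithms [9], [10]. We know of no earlier linear rate for NOMP or MNOMP that is uniform in $N$ and in the frequencies.

We borrow three ideas. The conjugate-symmetric polynomial parametrization is classical in maximum likelihood frequency estimation [11]. Stationarity has been turned into polynomial identities in system identification [12]. The cosine bound for oversampled peaks is known for scalar signals [13].

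### B. Contributions

- We prove an inequality that holds at every stationary point of the refinement, however poor and however many sinusoids it uses (Theorem 1). It implies that the residual is either nearly as small as the best $K$-sinusoid error or has a large spectral peak (Theorem 2).
- We strengthen (1) for every run of MNOMP (Theorem 3). For fixed $\gamma>1$, each iteration contracts the excess energy by $1-c/(K(K+d))$, where $d$ counts the frequencies that the preceding refinement left unsettled. For a polynomial form of the refinement, the same holds with $d=0$ on every input.
- We show that the one-step dependence on $K$ is optimal. For $K=1$, the dependence on $d$ in Theorem 2 is optimal up to logarithms.

We do not prove that a fixed number of Newton sweeps makes $d$ small. The bounds count outer iterations and concern the residual, not the individual frequency estimates.

*Outline:* Sections II and III describe the problem and the algorithm. Section IV studies stationary points. Section V gives the convergence analysis, and Section VI concludes.

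*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the Frobenius norm. We write $\langle U,V\rangle_{\mathbb R}=\Re\,{\rm tr}(V^{\rm H}U)$ and $u\cdot v=\sum_tu_tv_t$. The unit circle $\mathbb T$ carries the uniform probability measure $\nu$, with norms $\|\cdot\|_1$ and $\|\cdot\|_2$. The imaginary unit is ${\rm j}$. From now on, $c,C,C_0,\dots$ are positive absolute constants unless stated otherwise.

## II. Problem Setup

Let $a(\omega)=N^{-1/2}[1,e^{{\rm j}\omega},\dots,e^{{\rm j}(N-1)\omega}]^{\rm T}$. A *sinusoid* is a matrix $a(\omega)x^{\rm T}$ with $\omega$ real and $x\in\mathbb C^T$. The data $Y\in\mathbb C^{N\times T}$ are arbitrary. Our benchmark is

$$
e_K=\inf\{\|Y-S\|^2:\ S\text{ is a sum of }K\text{ sinusoids}\}.
$$

If $Y$ consists of $K$ sinusoids and noise $Z$, then $e_K\le\|Z\|^2$.

The atomic norm $\|U\|_{\mathcal A}$ is the infimum of $\sum_l|x_l|$ over representations $U=\sum_la(\omega_l)x_l^{\rm T}$. With $G_U(\omega)=|a(\omega)^{\rm H}U|^2$, its dual is $\|U\|_{\mathcal A}^*=\max_\omega\sqrt{G_U(\omega)}$. The grid $\Omega$ consists of the $\gamma N$ multiples of $2\pi/(\gamma N)$. We assume $\gamma>1$ and put

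$$
\mu=\cos\frac{\pi}{2\gamma}.
$$

We identify a matrix with rows $u_0,\dots,u_{N-1}$ with the $\mathbb C^T$-valued polynomial $U(z)=\sum_nu_nz^n$. For a rational function, let $U^\sharp(z)=\overline{U(1/\bar z)}$, which equals $\overline{U(z)}$ on $\mathbb T$. Then

$$
\langle U,V\rangle_{\mathbb R}=\Re\int U\cdot V^\sharp\,d\nu,\qquad
a(\omega)^{\rm H}U=\frac{U(e^{-{\rm j}\omega})}{\sqrt N},\qquad
\|U\|_{\mathcal A}^*=\frac{\max_{\mathbb T}|U|}{\sqrt N}.\tag{2}
$$

## III. MNOMP Algorithm

### A. Cyclic refinement

Starting from $R_0=Y$, each iteration of MNOMP [1] has three stages.

1. **Detection.** Add a frequency $\hat\omega\in\Omega$ that maximizes $G_{R_m}$.
2. **Refinement.** Apply single and cyclic Newton updates to the frequencies, accepting only those that reduce the residual energy.
3. **Update.** Recompute all amplitudes by least squares, which gives $R_{m+1}$.

The algorithm stops when $G_{R_m}\le\tau$ on the discrete Fourier transform (DFT) grid, where $\tau>0$. Write $g_m=\max_\Omega\sqrt{G_{R_m}}$. Subtracting the detected sinusoid removes energy $g_m^2$, and the later stages do not increase the energy. Hence

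$$
\|R_{m+1}\|^2\le\|R_m\|^2-g_m^2.\tag{3}
$$

We next measure how far the refinement has progressed. Consider any least squares fit $F=\sum_{l=1}^ma(\omega_l)x_l^{\rm T}$, with $R=Y-F$ and $g=\max_\Omega\sqrt{G_R}$. For $I\subseteq\{1,\dots,m\}$, let $\mathcal T_I$ be the real linear span of

$$
a(\omega_l)u^{\rm T}\quad(1\le l\le m,\ u\in\mathbb C^T),\qquad a'(\omega_l)x_l^{\rm T}\quad(l\in I).
$$

Let $P_I$ be the orthogonal projection onto $\mathcal T_I$. Then $\|P_IR\|^2$ is the decrease predicted by a Gauss–Newton step on the frequencies in $I$. Define the *number of unsettled frequencies* as

$$
d=\min\{m-\#I:\ \|P_IR\|\le g\}.\tag{4}
$$

Since $P_\emptyset R=0$, we always have $0\le d\le m$. We write $d_m$ for its value after iteration $m$, with $d_0=0$.

The condition $d=0$ can be checked from the data. It says that further refinement promises no more than a new detection. It holds in particular when all the Newton numerators $\langle a'(\omega_l)x_l^{\rm T},R\rangle_{\mathbb R}$ vanish.

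### B. Polynomial refinement

Refinement over real frequencies may fail to reach $d=0$, for example when two frequencies collide. The following parametrization removes this obstacle.

Let $\mathcal P_m$ be the real vector space of scalar polynomials of degree at most $m$ that satisfy $p=z^mp^\sharp$. Let $\mathcal F_m$ be the space of $\mathbb C^T$-valued polynomials of degree less than $N-m$. For $0\ne p\in\mathcal P_m$, let $R(p)$ be the orthogonal projection of $Y$ onto $p\mathcal F_m$. The corresponding fit is $Y-R(p)$.

A unimodular multiple of $\prod_{l=1}^m(z-e^{-{\rm j}\omega_l})$ belongs to $\mathcal P_m$. If the $\omega_l$ are distinct, then by (2) the corresponding $R(p)$ is the usual least squares residual. A general $p$ may also have repeated roots or root pairs $\zeta,1/\bar\zeta$. Its fit may therefore contain polynomially modulated, damped or growing terms.

*MNOMP with polynomial refinement* starts from $p=1$ and keeps the detection and stopping rules. After a detection, it multiplies $p$ by a nonzero element of $\mathcal P_1$ that vanishes at $e^{-{\rm j}\hat\omega}$. It then runs gradient descent with Armijo steps on $\|R(p)\|^2$ over the unit sphere, and takes an accumulation point as the new $p$. Remark 2 shows that finitely many descent steps suffice.

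After the multiplication, the space of fits contains the old fit and all sinusoids of frequency $\hat\omega$. Thus (3) still holds. Multiplication by $p\neq0$ is injective, so $R(p)$ depends smoothly on $p$. The sphere is compact, so accumulation points exist, and each of them is a critical point [14, Theorem 4.3.1].

To describe the critical points, note that

$$
\|R(p)\|^2=\max_{f\in\mathcal F_m}\{2\langle Y,pf\rangle_{\mathbb R}-\|pf\|^2\}.
$$

If $R(p)=pf$, the derivative in the direction $p_1$ is therefore $2\langle Y-R(p),p_1f\rangle_{\mathbb R}$. The objective is invariant under scaling of $p$. Hence the fit and the residual at a critical point satisfy the following definition.

**Definition.** $(F,R)$ is a *stationary pair* if there are $0\le m<N$, $0\ne p\in\mathcal P_m$ and $f\in\mathcal F_m$ such that

$$
R=pf,\qquad F\perp p\mathcal F_m,\qquad \langle F,p_1f\rangle_{\mathbb R}=0\quad\text{for all }p_1\in\mathcal P_m.\tag{5}
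$$

## IV. Stationary Points

We need two tools. Let $\Pi$ keep the terms of a Fourier or Laurent series with powers less than $N$, including all negative powers. It is a contraction on $L^2$, and Kolmogorov's theorem [15, Chapter III] gives

$$
\nu\{|\Pi u|>\lambda\}\le C\|u\|_1/\lambda.\tag{6}
$$

This also holds for $\mathbb C^T$-valued $u$, with $C$ independent of $T$. Indeed, apply the scalar inequality to $u\cdot v$, where $v$ is a standard complex Gaussian vector, and average. We have ${\rm E}\|u\cdot v\|_1\le\|u\|_1$, and $\Pr\{|\Pi u\cdot v|>\lambda\}\ge e^{-1}$ wherever $|\Pi u|>\lambda$.

The second tool is proved in the Appendix.

**Lemma 1.** Let $h(z)=\sum_{k=1}^K\kappa_k\frac{\xi_k+z}{\xi_k-z}$ with $\kappa_k\in\mathbb R$ and $\xi_k\in\mathbb T$. Suppose that $C_1\ge1$, $0<\eta\le1/(4C_1K)$, and

$$
\nu\{|h|>\lambda\}\le C_1(\eta+\lambda^{-2})\quad\text{for all }\lambda>0.
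$$

Then $|h(0)|\le C\sqrt{K\eta}$, where $C$ depends only on $C_1$.

**Theorem 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $(F,R)$ be a stationary pair and let $K,L\ge1$. Let $S$ be a sum of $L$ sinusoids with distinct frequencies $\theta_k$, at most $K$ of which satisfy $a(\theta_k)^{\rm H}R\ne0$. Then

$$
|\langle S-F,R\rangle_{\mathbb R}|\le C_0\sqrt{KL}\;\|R\|_{\mathcal A}^*\,\|S-F\|.\tag{7}
$$

*Proof.* Put $E=S-F$. The cases $R=0$ and $E=0$ are trivial. Conditions (5) are preserved by separate real scalings of $F$ and $R$, so we may assume $\max_{\mathbb T}|R|=1$ and $\|E\|=1$.

Write the $n$th row of $S$ as $\sum_ks_k\bar\xi_k^{\,n}$, where $\xi_k=e^{-{\rm j}\theta_k}$. Define

$$
\kappa_k=\Re\big(s_k\cdot\overline{R(\xi_k)}\big),\qquad h(z)=\sum_{k=1}^L\kappa_k\frac{\xi_k+z}{\xi_k-z}.
$$

At most $K$ of the $\kappa_k$ are nonzero, and $h$ is purely imaginary on $\mathbb T$. Since $F\perp R$, we have $h(0)=\langle S,R\rangle_{\mathbb R}=\langle E,R\rangle_{\mathbb R}$. By (2), it suffices to prove

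$$
|h(0)|\le C\sqrt{KL/N}.\tag{8}
$$

*Step 1: Stationarity gives divisibility by $p$.* The condition $F\perp p\mathcal F_m$ says that the coefficients of $z^m,\dots,z^{N-1}$ in $pF$ vanish. Thus $pF=\alpha-z^N\beta$, where $\alpha,\beta$ are polynomials of degree less than $m$.

Consider the scalar Laurent polynomial

$$
U=z^{-m}F\cdot f^\sharp+F^\sharp\cdot f .
$$

For $p_1\in\mathcal P_m$, we have $\int p_1U\,d\nu=2\langle F,p_1f\rangle_{\mathbb R}=0$. Over $\mathbb C$, the space $\mathcal P_m$ spans all polynomials of degree at most $m$. Hence $U=U_++U_-$, where $U_+$ has powers between $1$ and $N-m-1$, and $U_-$ has powers at most $-m-1$.

Next define

$$
H_F=z^N\frac{\beta}{p}\cdot R^\sharp-\Big(\frac{\alpha}{p}\Big)^{\sharp}\cdot R
=z^{N-m}\beta\cdot f^\sharp-z^m\alpha^\sharp\cdot f .
$$

The second expression has only positive powers. The first gives

$$
H_F+H_F^\sharp=-F\cdot R^\sharp-F^\sharp\cdot R=-pU.
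$$

Comparing positive powers, we obtain

$$
H_F=-pU_+.\tag{9}
$$

*Step 2: A multiple of $p$ that is close to $h$.* Define

$$
B_S=\sum_k\frac{s_k}{1-\bar\xi_kz},\qquad A_S=\sum_k\frac{\bar\xi_k^{\,N}s_k}{1-\bar\xi_kz},\qquad B=B_S-\frac\alpha p,\qquad A=A_S-\frac\beta p .
$$

Then $E=B-z^NA$. Put $H=z^NA\cdot R^\sharp-B^\sharp\cdot R$. By (9),

$$
H=pW_1,\qquad W_1=z^{N-m}A_S\cdot f^\sharp-B_S^\sharp\cdot f+U_+ .
$$

Likewise $z^NH^\sharp=pW_2$, where $W_2=z^{N-m}W_1^\sharp$. Both $W_1$ and $W_2$ vanish at zero and are $O(z^{N-m-1})$ at infinity. Their only possible finite poles are simple poles at the $\xi_k$.

Since $H_F$ is a polynomial, the principal part of $H$ at $\xi_k$ is that of $z^NA_S\cdot R^\sharp-B_S^\sharp\cdot R$. It equals $2\kappa_k/(1-\bar\xi_kz)$, which is also the principal part of $h$. Therefore $Q=h-H$ is a polynomial, and $Q(0)=h(0)$ is real. On $\mathbb T$,

$$
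H=2{\rm j}\,\Im(B\cdot\bar R)-E\cdot\bar R .
$$

In particular, $\Re Q=\Re(E\cdot\bar R)$ there. By the normalization and Parseval's identity,

$$
|H|\le2|B|+|E|\ \text{ on }\mathbb T,\qquad \|Q\|_2^2\le2\|\Re Q\|_2^2\le2.\tag{10}
$$

*Step 3: Reduction to rational functions of degree $2L$.* Fix $\lambda>0$ with $\lambda\ne h(0)$. Put $q=\prod_{k=1}^L(1-\bar\xi_kz)$ and $D=q(\lambda+h)$. Since $h(\infty)=-h(0)$, the polynomial $D$ has degree exactly $L$. Let

$$
\mathcal R=\Big\{\frac{u}{qD}:\ u\text{ is a }\mathbb C^T\text{-valued polynomial},\ \deg u<2L\Big\},
$$

and define

$$
\Psi_1=\frac{H}{\lambda+h},\qquad \Psi_2=\frac{z^NH^\sharp}{\lambda+h}.
$$

For $i=1,2$,

$$
\Psi_iB=\frac{(qW_i)(qpB)}{qD}.
$$

The two factors in the numerator are polynomials of degrees at most $L+N-m-1$ and $L+m-1$. Thus $\Psi_iB$ is a polynomial of degree less than $N$ plus an element of $\mathcal R$. The same is true of $\Psi_iA$.

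Take Laurent expansions in an annulus $r<|z|<1$ that contains no zero of $qD$. Partial fractions show that, for $\rho\in\mathcal R$, both the negative-power part of $\rho$ and $z^{-N}(\rho-\Pi\rho)$ belong to $\mathcal R$. Hence $\Psi_iB-\Pi(\Psi_iB)$ and $\Pi(z^N\Psi_iA)$ belong to $z^N\mathcal R$. Since $B=E+z^NA$,

$$
\Psi_iB=J_i+z^N\sigma_i,\qquad J_i=\Pi(\Psi_iE),\qquad\sigma_i\in\mathcal R.\tag{11}
$$

On $\mathbb T$ we have $|\lambda+h|^2=\lambda^2+|h|^2$, so $|\Psi_i|\le1+|Q|/\lambda$. Thus $\Psi_iE$ has no pole on $\mathbb T$, and its Laurent series is its Fourier series. Identity (11) extends to $\mathbb T$, apart from finitely many points.

On $\mathbb T$ we can split $\Psi_iE=u+v$ with $|u|\le|E|$ and $|v|\le|Q||E|/\lambda$. Then $\|u\|_2\le1$ and $\|v\|_1\le\sqrt2/\lambda$. Define

$$
\mathcal B=\{z\in\mathbb T:\ \max(|Q|,|E|,|J_1|,|J_2|)>\lambda/25\}.
$$

Applying Chebyshev's inequality to $Q$, $E$ and $\Pi u$, and (6) to $v$, we obtain

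$$
\nu(\mathcal B)\le C\lambda^{-2}.\tag{12}
$$

*Step 4: Counting sign changes.* We ignore the finitely many zeros of $pqD$. Let $z\in\mathbb T\setminus\mathcal B$ satisfy $|h(z)|>\lambda$. Then $|H|\ge24\lambda/25$, and (10) gives $|B|\ge23\lambda/50$. The vector $w=hB/(\lambda+h)$ therefore satisfies $|w|\ge|B|/\sqrt2\ge\lambda/4$.

Since $H=h-Q$ and $H^\sharp=-h-\bar Q$ at $z$,

$$
\Psi_1B=(1-Q/h)\,w,\qquad z^{-N}\Psi_2B=-(1+\bar Q/h)\,w.
$$

Substituting in (11) gives $|z^N\sigma_1-w|\le|w|/5$ and $|\sigma_2+w|\le|w|/5$. Hence

$$
\big|z^N\sigma_1\cdot\bar\sigma_2+|w|^2\big|\le\tfrac{11}{25}|w|^2<\tfrac12|w|^2 .
$$

Put $\varphi=-\Re(\sigma_1\cdot\bar\sigma_2)$. At every such point $z$,

$$
\Re z^N\ge\tfrac12\ \Longrightarrow\ \varphi(z)>0,\qquad
\Re z^N\le-\tfrac12\ \Longrightarrow\ \varphi(z)<0.\tag{13}
$$

On the other hand, $|qD|^2\varphi$ and $|q|^2(|h|^2-\lambda^2)$ are real trigonometric polynomials of degrees at most $2L$ and $L$. Up to finitely many points, $\{|h|>\lambda\}$ is therefore a disjoint union of at most $6L$ arcs. On each arc, either $\varphi\ge0$ throughout or $\varphi\le0$ throughout.

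Each of the two conditions on $\Re z^N$ in (13) holds on one third of any arc of measure $1/N$. So, within each of our arcs, every subarc of measure $1/N$ has at least one third of its measure in $\mathcal B$. Summing over the arcs and using (12),

$$
\nu\{|h|>\lambda\}\le\frac{6L}N+3\nu(\mathcal B)\le C_1\Big(\frac LN+\lambda^{-2}\Big).
$$

The excluded value of $\lambda$ is covered by taking a limit from above.

If $L/N\le1/(4C_1K)$, Lemma 1 with $\eta=L/N$ gives (8). Otherwise, $|h(0)|\le\|E\|\|R\|\le1\le2\sqrt{C_1KL/N}$, and (8) holds again. ∎

**Remark 1.** The order $m$ of the fit does not appear in (7). The function $B$ can have $m+L$ poles, but the factor $p$ supplied by stationarity cancels all those that come from the fit.

## V. Convergence

We first show that excess residual energy forces a peak on the grid. We then derive the rate and examine its sharpness.

### A. Size of the residual peak

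The following is the vector form of a known bound [13].

**Lemma 2.** For every $U\in\mathbb C^{N\times T}$, we have $\max_\Omega\sqrt{G_U}\ge\mu\|U\|_{\mathcal A}^*$.

*Proof.* Let $\omega_0$ maximize $G_U$. Choose a unit vector $v$ such that

$$
u(x)=\Re\big(e^{{\rm j}(N-1)x}\,U(e^{-2{\rm j}x})\cdot v\big)
$$

equals $\max_{\mathbb T}|U|$ at $x_0=\omega_0/2$. M. Riesz's lemma [16, Section 5.1] states that a real trigonometric polynomial of degree at most $n$ with $|u|\le u(x_0)$ satisfies $u(x)\ge u(x_0)\cos n(x-x_0)$ whenever $n|x-x_0|\le\pi/2$. Here $n=N-1$. Choose $x$ so that $2x$ is a grid point, modulo $2\pi$, with $|x-x_0|\le\pi/(2\gamma N)$. Then $|U(e^{-2{\rm j}x})|\ge u(x)\ge\mu\,u(x_0)$. ∎

**Theorem 2.** Let $F$ be a least squares fit of $Y$ with any real frequencies. Let $R$, $g$ and $d$ be as in (4). Then, for every $K\ge1$,

$$
\|R\|^2\le e_K+9C_0^2\,K(K+d)\,g^2/\mu^2.\tag{14}
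$$

At a critical point of the polynomial refinement,

$$
\|R\|^2\le e_K+C_0^2K^2(\|R\|_{\mathcal A}^*)^2,\tag{15}
$$

so (14) holds there with $d=0$.

*Proof.* Let $S$ be a sum of $K$ sinusoids and put $E=S-F$. Since $Y-S=R-E$, any bound $\langle E,R\rangle_{\mathbb R}\le\Lambda\|E\|$ implies

$$
\|R\|^2-\|Y-S\|^2=2\langle E,R\rangle_{\mathbb R}-\|E\|^2\le\Lambda^2.\tag{16}
$$

At a critical point, Theorem 1 gives $\Lambda=C_0K\|R\|_{\mathcal A}^*$. Taking the infimum over $S$ proves (15). Lemma 2 then gives (14) with $d=0$.

For a fit with real frequencies, choose $I$ attaining (4). Put $R'=R-P_IR$ and $F_I=\sum_{l\in I}a(\omega_l)x_l^{\rm T}$. If $R'=0$, then $\|R\|\le g$ and (14) holds. Otherwise, we claim that $(F_I,R')$ is a stationary pair.

The polynomial $R'$ vanishes at every $\zeta_l=e^{-{\rm j}\omega_l}$, $1\le l\le m$. Let $m'$ be the number of distinct $\zeta_l$ with $l\in I$, and let $p\in\mathcal P_{m'}$ have these points as simple roots. Then $m'<N$, $R'=pf$ with $f\in\mathcal F_{m'}$, and $F_I\perp p\mathcal F_{m'}$.

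For $p_1\in\mathcal P_{m'}$, the quotient $p_1/p$ is real on $\mathbb T$. Thus, for $l\in I$, the number

$$
t_l=\lim_{\omega\to\omega_l}(\omega-\omega_l)\,\frac{p_1(e^{-{\rm j}\omega})}{p(e^{-{\rm j}\omega})}
$$

is real. Moreover, $p_1(\zeta_l)f(\zeta_l)$ equals $t_l$ times the derivative of $R'(e^{-{\rm j}\omega})$ at $\omega_l$. By (2),

$$
\langle F_I,p_1f\rangle_{\mathbb R}=\sum_{l\in I}t_l\,\langle a'(\omega_l)x_l^{\rm T},R'\rangle_{\mathbb R}=0.
$$

This proves the claim.

Now let $S'=S-(F-F_I)$. It has at most $K+d$ distinct frequencies, and $a(\theta)^{\rm H}R'=0$ at all but at most $K$ of them. Also $S'-F_I=E$. By (4) and Lemma 2, $\|R'\|_{\mathcal A}^*\le g/\mu+g\le2g/\mu$. Theorem 1 yields

$$
\langle E,R\rangle_{\mathbb R}\le\langle E,R'\rangle_{\mathbb R}+g\|E\|
\le3C_0\sqrt{K(K+d)}\,\frac g\mu\,\|E\|.
$$

Applying (16) and taking the infimum over $S$ proves (14). ∎

**Remark 2.** Each polynomial refinement can be stopped after finitely many descent steps. Let $\mathcal E$ be the limit of the energies along the descent. If $\mathcal E=0$, the stopping test is eventually met.

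If $\mathcal E>0$, then $g^2\ge\mu^2\mathcal E/N$ throughout, because $G_R$ has mean $\|R\|^2/N$. By compactness, every sufficiently late residual $R$ satisfies $\|R-R_*\|\le g$ and $\|R\|^2\le\|R_*\|^2+g^2$, where $R_*$ is the residual at some accumulation point. Applying (15) to $R_*$ gives $\|R\|^2\le e_K+g^2+4C_0^2K^2g^2/\mu^2$. Hence (14) holds with $d=0$ for all $K$ at once.

### B. Rate of convergence

**Theorem 3.** Let $c_0=1/(9C_0^2)$. For all $N$, $T$, $Y$ and $\gamma>1$, and any numbers of Newton updates, the residuals of MNOMP satisfy

$$
\|R_m\|^2\le\frac{\|Y\|_{\mathcal A}^2}{1+\mu^2m}\tag{17}
$$

and, for every $K\ge1$,

$$
\|R_m\|^2\le e_K+(\|Y\|^2-e_K)\prod_{i=0}^{m-1}\Big(1-\frac{c_0\mu^2}{K(K+d_i)}\Big).\tag{18}
$$

With polynomial refinement, (17) holds and, for every $Y$ and $K\ge1$,

$$
\|R_m\|^2\le e_K+(\|Y\|^2-e_K)\Big(1-\frac{c_0\mu^2}{K^2}\Big)^m.\tag{19}
$$

*Proof.* For (17) we use the standard argument of [3]. Orthogonality and Lemma 2 give

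$$
\|R_i\|^2=\langle Y,R_i\rangle_{\mathbb R}\le\|Y\|_{\mathcal A}\,g_i/\mu.
$$

Together with (3), this implies $\|R_{i+1}\|^{-2}\ge\|R_i\|^{-2}+\mu^2\|Y\|_{\mathcal A}^{-2}$ as long as $R_{i+1}\neq0$. Summing and using $\|Y\|\le\|Y\|_{\mathcal A}$ proves (17).

By Theorem 2,

$$
g_i^2\ge\frac{c_0\mu^2}{K(K+d_i)}\,(\|R_i\|^2-e_K).
$$

Inserting this in (3) gives

$$
\|R_{i+1}\|^2-e_K\le\Big(1-\frac{c_0\mu^2}{K(K+d_i)}\Big)(\|R_i\|^2-e_K).
$$

All the factors are positive, so induction proves (18). With polynomial refinement, the same recursion holds with $d_i=0$, which proves (19). ∎

Since $\mu^2\ge1-\pi^2/(4\gamma^2)$, inequality (17) implies (1). It also implies the single-snapshot bound of [2], whose constant is $(1-2\pi/\gamma)^{-1}$. This part only combines known tools. The main gain is in (18) and (19).

**Remark 3.** Suppose that $\gamma\ge2$, and that either $d_i=O(K)$ for all $i$ or polynomial refinement is used. Unless the algorithm stops earlier, it reaches

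$$
\|R_m\|^2\le e_K+\varepsilon\|Y\|^2
$$

within $O(K^2\log(1/\varepsilon))$ iterations, for $0<\varepsilon\le1/2$. The algorithm does not need to know $K$. On a noiseless mixture of $K$ sinusoids it stops within $O(K^2\log(2+\|Y\|^2/\tau))$ iterations. The corresponding bound in [1, Theorem 1] is $\min\{N,\|Y\|^2/\tau\}$.

### C. Sharpness

Both examples have $T=1$.

*The order $K^2$.* Let $k=\lceil K/2\rceil$. The identity

$$
P(\sin^2x)=\Big(\frac{\sin kx}{k\sin x}\Big)^4
$$

defines a polynomial $P$ of degree $2k-2<K$. It satisfies $0\le P(t)\le\min\{1,(k^2t)^{-2}\}$ on $[0,1]$ and $P(t)\ge(2/\pi)^4$ on $[0,k^{-2}]$. Hence $\int_0^1P\le2/k^2$ and $\int_0^1P^2\ge c/k^2$.

Take $y_n=P(n/N)$. For large $N$,

$$
\max_\omega G_Y(\omega)\le\frac1N\Big(\sum_n|y_n|\Big)^2\le\frac{C}{K^2}\|Y\|^2.
$$

Since $n^r=\lim_{\delta\to0}\big((e^{{\rm j}\delta n}-1)/({\rm j}\delta)\big)^r$, this $Y$ is a limit of sums of $K$ sinusoids. Some such sum therefore satisfies the same bound with $2C$ in place of $C$. For that input $e_K=0$, and no fit by one sinusoid removes more than a fraction $2C/K^2$ of the energy. So the order $K^2$ is optimal in (15) and in the first factor of (18). This does not show that $K^2$ iterations are needed in total.

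*The need for stationarity.* Let $Y=a(\pi/N)$, so that $e_1=0$. For $2\le m\le N/2$, fit $Y$ with the $m$ nearest DFT frequencies. This is the output of unrefined pursuit on the DFT grid.

By the formula for the Dirichlet kernel, the $i$th largest DFT coefficient of $Y$ has modulus between $c/i$ and $C/i$. For any $a(\omega)$, the $i$th largest modulus is at most $C/i$. The rearrangement inequality gives

$$
\|R\|^2\ge\frac cm,\qquad \|R\|_{\mathcal A}^*\le C\sum_{i\ge1}\frac1{i(m+i)}\le\frac{C\log m}{m}.
$$

Thus $\|R\|^2\ge c\,(m/\log^2m)(\|R\|_{\mathcal A}^*)^2$, and (15) fails without stationarity. Since $d\le m$, the factor $1+d$ in (14) for $K=1$ cannot be replaced by a nondecreasing function of order $o(d/\log^2d)$.

## VI. Conclusion

We have given a convergence bound for MNOMP that reflects the effect of refinement. Approximate stationarity yields a linear rate toward the best $K$-sinusoid error, uniformly in the frequencies and in the numbers of sensors and snapshots. Polynomial refinement attains this rate on every input, at the price of allowing terms that are not pure sinusoids. Bounding the number of inner descent steps, and bounding $d_m$ for a fixed number of Newton sweeps, remain open.

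## VII. Appendix: Proof of Lemma 1

Assume $h\not\equiv0$. Constants may depend on $C_1$. Put $\lambda=(K\eta)^{-1/2}$ and $u=\log^+(|h|/\lambda)$. The hypothesis gives

$$
\nu\{u>s\}\le C_1\eta(1+Ke^{-2s}),\qquad s\ge0.
$$

Integrating over $0\le s\le K$ yields $\int\min(u,K)\,d\nu\le2C_1K\eta$. The remainder $\psi=(u-K)^+$ is positive only on a set $\Sigma$ with $\nu(\Sigma)\le2C_1\eta\le1/2$.

We use the fact that the conjugate function of a function bounded by one has mean oscillation at most $C$ on every arc [15, Chapter VI]. For $|b|\le1$, the argument of $1-bz$ is bounded by $\pi/2$. Hence $\log|1-bz|$ has uniformly bounded mean oscillation. For any $b'\in\mathbb C$, the function $\log|z-b'|$ on $\mathbb T$ differs from one of this form by a constant.

The function $h$ has at most $K$ zeros and $K$ poles. Therefore $\log|h|$ has mean oscillation at most $CK$ on every arc. The same holds for $\psi$, which is a $1$-Lipschitz function of $\log|h|$.

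Consider the maximal dyadic arcs on which $\Sigma$ has density greater than $1/2$. They are proper and disjoint, cover $\Sigma$ up to a null set, and have total measure at most $2\nu(\Sigma)$. The function $\psi$ vanishes on at least half of the parent of each such arc. Its mean over the parent is therefore at most twice its mean oscillation there. Summing over the arcs gives $\int\psi\,d\nu\le CK\nu(\Sigma)$. Consequently,

$$
\int u\,d\nu\le CK\eta.\tag{20}
$$

Let $\Gamma(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$, extended by zero to that interval. It is subharmonic on $\mathbb C$. For real $x$, it satisfies $\Gamma(x/2)\le\log^+|x|$ and $\Gamma({\rm j}x)=\operatorname{arsinh}|x|$.

The function ${\rm j}h$ is analytic in the unit disc and real on $\mathbb T$, and $h(0)$ is real. The submean inequality and (20) give

$$
\operatorname{arsinh}\frac{|h(0)|}{2\lambda}\le\int\Gamma\Big(\frac{{\rm j}h}{2\lambda}\Big)d\nu\le\int u\,d\nu\le CK\eta .
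$$

Passage to the boundary is justified by dominated convergence, since $|\xi_k-rz|\ge|\xi_k-z|/2$ for $z\in\mathbb T$ and $0\le r\le1$. As $K\eta\le1/4$, we conclude that $|h(0)|\le C\lambda K\eta=C\sqrt{K\eta}$. ∎
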